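# Exactly Envy-Free Recommendation in Two-Sided Platforms with Graded Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that promises every producer a minimum exposure must show some customers products they would not have chosen. The usual aim is to limit the resulting envy to one item (EF1). We show that the envy can be removed entirely when relevance is graded on a short scale. Suppose that each of $m$ customers receives $k$ distinct products out of $n$, and that each customer's scores take at most $d\le k$ values. Then there is a deterministic, exactly envy-free recommendation in which every producer appears in at least $\lfloor m(k-d+1)/n\rfloor$ lists. The loss of $d-1$ slots is unavoidable: on some instances, envy-freeness limits the minimum exposure to $m(k-d+1)/(n-d+1)$.

The theorem extends to position-biased exposure, up to one impression per producer, provided that no target exceeds the exposure of the last position in all lists. For arbitrary scores in $[0,1]$, the same $d-1$ slots limit envy to $1/d$ at every position. These results use a fixed-point argument. Under uniform attention, we also give a polynomial-time envy-free algorithm whose guarantee approaches the full maximin share as $k$ grows with $d$ fixed.

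## 1 Introduction

Recommendation services mediate between **customers**, who want relevant products, and **producers**, who need to be seen. Biswas, Patro, Ganguly, Gummadi and Chakraborty [6, 17] proposed one requirement for each side. Every producer should receive a minimum exposure $\lfloor\alpha mk/n\rfloor$, where $\alpha=1$ gives the maximin share (MMS). No customer should prefer another customer's list to her own.

They then relaxed the second requirement to EF1, for the classical reason that one item cannot be divided between two agents. That reason does not carry over to recommendations, since a platform can show the item to both customers. Doing so costs only room in their lists. This suggests a question about the original requirement: *how much exposure must the platform give up to have no envy at all?*

The answer depends on how finely customers distinguish products. If each customer uses $d$ relevance grades, the worst-case cost is $d-1$ slots per list, however large the platform is and however much its customers disagree. With lists of length 20, exact envy-freeness is therefore compatible with $\alpha=0.95$ for like/dislike scores, and with $\alpha=0.8$ for five-star scores.

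Our contributions are as follows.

- **Existence (§7).** With at most $d\le k$ grades per customer and uniform attention, exact envy-freeness is compatible with $\alpha=1-(d-1)/k$ for all producers. Producer-specific targets are also allowed. Envy-freeness holds at every position, and hence at every cutoff.
- **Optimality (§4).** No larger $\alpha$ works for all $m$ and $n$, even when customers are identical.
- **Position bias and real scores (§7).** Under position bias, the cost is the attention paid to the top $d-1$ positions. Targets up to the exposure of the last position in all lists are met within one impression. For scores in $[0,1]$, the same cost buys a tolerance of $1/d$ per position, and this cost is again necessary.
- **Algorithms (§8).** Under uniform attention, envy-free recommendations can be computed in polynomial time with $\alpha=\lfloor k/(d+1)\rfloor/k$ for every $k$. They can also be computed with $\alpha=1-\delta$ once $k$ exceeds a very large threshold depending only on $d$ and $\delta$.

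We do not know how to attain the optimal bound in polynomial time.

## 2 Background and Related Work

### 2.1 Fairness in Two-Sided Platforms

FairRec [6, 17] allocates copies of products by round robin. Its exposure guarantee covers a fraction of the producers, and its authors leave position bias open. Payan and Zick [18] observed that round robin can violate EF1 when an agent may not take the same item twice. Their example is a run of FairRec with $m=4$, $n=6$, $k=3$ and $\alpha=1$, so we do not use FairRec's analysis.

Position bias is commonly handled through stochastic rankings [11, 20], and envy between stochastic policies is studied in [12]. Those guarantees concern expected utilities. Ours concern the lists that are actually displayed.

### 2.2 Fair Allocation of Goods

EF1 allocations exist under cardinality constraints [5]. Cookson and Shah [10] recently extended this, for three agents, to laminar constraints, which include lists of bounded length without repetition.

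Exact envy-freeness has been studied with subsidies [7], with spare houses when each agent takes one [14], and with plentiful copies of which an agent may take many [15]. Bentert et al. [3] study the complexity of repairing a given allocation by adding goods. Closest in spirit, Akrami et al. [1] bound the number of duplicates needed for maximin shares, and suggest the same study for envy-freeness. Corollary 7.7 gives such a bound for graded valuations.

Several of our tools have precedents.

- Obtaining envy-freeness from a common choice set is classical [22].
- Choosing against the times at which items run out appears in Budish and Cantillon's analysis of course drafts [9]. Budish [8] combines a clipped price adjustment with a fixed-point theorem.
- Our rounding adapts the forest arguments of [4, 16].
- The stopping rule in §8 follows the potential argument behind Szemerédi's regularity lemma [21].

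The main new step is Lemma 7.2. After $d-1$ entries are erased from a customer's best list, the remaining entries survive every small relaxation of the choice set.

## 3 Preliminaries

### 3.1 Notations

As in [6], we identify products with producers. There is a set $U$ of $m$ customers and a set $P$ of $n$ products, and $1\le k<n$. A *recommendation* gives each customer $u$ a list $R_u=(R_u(1),\dots,R_u(k))$ of distinct products. For a vector $x\in\mathbb R^P$, we write $x(S)=\sum_{p\in S}x(p)$.

### 3.2 Relevance Grades

Customer $u$ has scores $V_u:P\to\mathbb R$, which take $d_u$ distinct values. Let $T_u^a$ be the set of products having one of her $a$ highest values, so that
$$\emptyset=T_u^0\subset T_u^1\subset\dots\subset T_u^{d_u}=P.$$
Her *level* $a$ is $T_u^a\setminus T_u^{a-1}$. We omit $u$ when it is clear. Different customers may have unrelated levels and values.

### 3.3 Producer Exposure

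Position $j$ receives attention $\gamma_j$, where $\gamma_1\ge\dots\ge\gamma_k>0$. The vector $e(R)\in\mathbb R^P$ equals $\gamma_j$ at $R(j)$ and is zero outside $R$. The exposure of $p$ is $E_p=\sum_u e(R_u)(p)$. Put
$$G_j=\gamma_j+\dots+\gamma_k,$$
with $G_j=0$ for $j>k$. *Uniform attention*, the model of [6], means that every $\gamma_j$ is 1. In that case $G_d=k-d+1$ for $d\le k+1$.

### 3.4 Customer Envy

A recommendation is *envy-free* if $\sum_{p\in R_u}V_u(p)\ge\sum_{p\in R_w}V_u(p)$ for all $u,w$. We obtain a stronger property. Let $V_u^{[j]}(R)$ be the $j$-th largest of $u$'s scores on the list $R$.

**Definition 3.1.** A recommendation is *strongly envy-free with tolerance $\varepsilon$* if
$$V_u(R_u(j))\ \ge\ V_u^{[j]}(R_w)-\varepsilon\qquad\text{for all }u,w\in U\text{ and }j\le k,$$
including $w=u$. When $\varepsilon=0$, it is *strongly envy-free*.

Strong envy-freeness is envy-freeness in the sense of stochastic dominance [2], with each list sorted by its owner's scores. By the rearrangement inequality, it implies
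$$\sum_j\beta_jV_u(R_u(j))\ \ge\ \sum_j\beta_jV_u(R_w(j))\qquad\text{for all }\beta_1\ge\dots\ge\beta_k\ge0 .$$
Thus no customer is envious, however far down the lists she reads.

## 4 Need for Spare Slots in Envy-Free Recommendation

We first show what envy-freeness must cost. Suppose all customers have the same scores. There are $d-1$ *special* products with distinct positive scores, and every other product has score zero.

**Proposition 4.1.** *Let $2\le d\le k+1$. In this instance, some producer has exposure at most $mG_d/(n-d+1)$ in each of the following cases:*

1. *the recommendation is strongly envy-free;*
2. *it is envy-free, attention is uniform, and the special scores are $1,2,4,\dots,2^{d-2}$;*
3. *it is strongly envy-free with tolerance $1/d$, and the special scores are $\frac1{d-1},\frac2{d-1},\dots,1$.*

*Proof.* We may assume that every product appears in some list.

In case 1, all lists have the same sorted sequence of scores. Hence every list begins with all $d-1$ special products, and the other $n-d+1$ products share an exposure of $mG_d$.

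In case 2, all lists have the same total score. Different sets of special products have different totals, so every list contains all of them. The other products share $m(k-d+1)$ slots.

In case 3, distinct scores differ by more than $1/d$, so case 1 applies. ∎

Letting $n$ and $m/n$ grow shows that $\alpha$ cannot exceed $1-(d-1)/k$ in general. With $k+1$ grades, some producer may receive nothing, so a restriction on the scores or a positive tolerance is necessary.

There is one further limit. A product that is everybody's unique worst can appear only last in a sorted list. Strong envy-freeness therefore cannot promise any producer more than $mγ_k$.

## 5 Fair Recommendation as Choice from a Common Menu

### 5.1 Menus and Best Lists

A *menu* is a matroid $M$ on $P$, with rank function $r$. A base $B$ is a *best base* for $u$ if $|B\cap T_u^a|=r(T_u^a)$ for every $a$. A *best list* is a best base sorted by non-increasing score.

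The simplest menu is a *shelf* $(S,s)$, whose independent sets are the subsets of $S$ with at most $s$ elements. We call $s$ its *size*. Its best bases are the *top selections*, which consist of $\min(s,|S|)$ highest-scored products of $S$, with ties broken in any way.

The *union* of menus $M_1,\dots,M_h$ has as its independent sets the sets $I_1\cup\dots\cup I_h$ with each $I_i$ independent in $M_i$. It is a matroid, by the matroid union theorem [19].

**Proposition 5.1.** *Menus have the following properties.*

- **(P1)** *Scan the products in any order of non-increasing score, and keep each product that raises the rank of the scanned set. The result is a best list. In every best list, level $a$ fills positions $r(T^{a-1})+1,\dots,r(T^a)$, and its entries may be permuted freely.*
- **(P2)** *Let $A_a$ denote the part of a set $A$ in level $a$. If $r(T^{a-1}\cup A_a)=r(T^{a-1})+|A_a|$ for every $a$, then some best base contains $A$.*
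- **(P3)** *If all customers receive best lists of one menu of rank $k$, the recommendation is strongly envy-free.*
- **(P4)** *If $B_i$ is a best base of $M_i$ for $u$, for $i=1,\dots,h$, then some best base of the union contains $A=B_1\cup\dots\cup B_h$.*

*Proof.* For (P1), each $T^a$ is a prefix of the scan, so the scan keeps $r(T^a)$ of its elements. The other assertions follow from the definition.

For (P2), scan $A_a$ first within level $a$. Each of its elements raises the rank.

For (P3), fix $u,w,j$ and let $T=\{p:V_u(p)\ge V_u^{[j]}(R_w)\}$, which is one of the sets $T_u^a$. Since $R_w$ is independent, $r(T)\ge|R_w\cap T|\ge j$. The first $r(T)$ entries of $R_u$ lie in $T$, so $R_u(j)\in T$.

For (P4), fix $a$ and put $T=T^{a-1}$. Let $r_i$ and $r$ be the rank functions of $M_i$ and of the union. Choose $I=\bigcup_i I_i\subseteq T$ of size $r(T)$, with each $I_i$ independent in $M_i$. Put $D_i=B_i\setminus T$. Submodularity and $|B_i\cap T|=r_i(T)$ give
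$$r_i(I_i\cup D_i)-r_i(I_i)\ \ge\ r_i(T\cup D_i)-r_i(T)\ =\ |D_i| .$$
So $I_i\cup D_i$ is independent in $M_i$, and $I\cup(A\setminus T)$ is independent in the union. Hence $r(T\cup A_a)=r(T)+|A_a|$, and (P2) applies. ∎

By (P3), it suffices to design a menu, and a way of breaking ties, under which every producer is chosen often enough.

### 5.2 Deadline Menus

Give each product an integer *deadline* $t_p$. In the menu $M_t$, a set is independent if its elements can be assigned distinct *turns* from $\{1,2,\dots\}$, with each $p$ assigned a turn at most $t_p$. Turns only decide which sets are allowed, and are unrelated to display positions.

This is a transversal matroid, and its rank function is
$$r_t(S)=\min_{s\in\mathbb Z_{\ge0}}\Big(s+|\{p\in S:t_p>s\}|\Big).\tag{1}$$
This is Kőnig's theorem for the graph between products and turns. Indeed, if $s+1$ is the first turn outside a vertex cover, the cover must contain all products with $t_p>s$. Those products and the turns $1,\dots,s$ already form a cover.

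Writing $\mathbf 1$ for the all-ones vector, we obtain from (1) that
$$t\le t'\le t+\mathbf 1\quad\Longrightarrow\quad r_t(S)\le r_{t'}(S)\le r_t(S)+1\ \text{ for all }S.\tag{2}$$

Let $\sigma(t)$ be the least integer $s$ with $r_{t+s\mathbf 1}(P)\ge k$, and put $\hat t=t+\sigma(t)\mathbf 1$. As $s$ increases, this rank rises from $0$ to $n$ in steps of at most one. So $\sigma(t)$ exists, and $M_{\hat t}$ has rank exactly $k$.

## 6 MenuRec: A Procedure for Two-Sided Fairness without Envy

Let $c\in\mathbb R_{\ge0}^P$ be the exposure targets. We would like to extend the deadlines of under-exposed products and shorten those of over-exposed ones. However, choices jump when deadlines change, and mixing lists from different menus brings envy back. *MenuRec* avoids this by counting only a stable part of each list.

Suppose $r_t(P)=k$. Fix a best list $R$ of $M_t$ for $u$ in which each level is sorted by non-decreasing deadline. Erase the first entry of each level $a\ge2$ that occurs in $R$, leaving the other entries in place. We call the result the *core*. Its exposure vector $y_u(t)$ agrees with $e(R)$ on the core and is zero elsewhere. At most $d_u-1$ positions are erased, so
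$$\sum_{p}y_u(t)(p)\ge G_{d_u},\qquad\text{and}\qquad y_u(t)(p)>0\ \Longrightarrow\ t_p\ge1.\tag{3}$$

The **first phase** selects the menu. Call integer vectors $t,t'$ *adjacent* if $t\le t'\le t+\mathbf 1$ or $t'\le t\le t'+\mathbf 1$. The Freudenthal triangulation [13] of $[0,k]^P$ has the integer points as vertices, and any two vertices of one simplex are adjacent. At each vertex $t$, put
$$g(t)=\sum_u y_u(\hat t\,),$$
and extend $g$ affinely over each simplex.

The map that sends $\tau$ to $\tau+c-g(\tau)$, clipped coordinatewise to $[0,k]$, is continuous. By Brouwer's theorem it has a fixed point $\tau$, which satisfies
$$g(\tau)(p)<c_p\ \Longrightarrow\ \tau_p=k,\qquad g(\tau)(p)>c_p\ \Longrightarrow\ \tau_p=0.\tag{4}$$
Write $\tau=\sum_i\lambda_it^i$ as a convex combination of vertices of one simplex, with all $\lambda_i>0$. The selected menu is $M_{t^*}$, where $t^*$ is the coordinatewise maximum of the vectors $\hat t^{\,i}$.

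The **second phase** breaks ties. For each customer, it completes her core at each $\hat t^{\,i}$ to a best list of $M_{t^*}$, and mixes these lists with weights $\lambda_i$. It then rounds the mixtures to one best list per customer.

## 7 Theoretical Guarantees

**Theorem 7.1.** *Suppose the targets satisfy*
$$0\le c_p\le m\gamma_k\ \text{ for all }p,\qquad\qquad\sum_{p\in P}c_p\le\sum_{u\in U}G_{d_u}.$$
*Then there is a strongly envy-free recommendation with $E_p>c_p-\gamma_1$ for every producer $p$. All its lists are best lists of one menu of rank $k$.*

*Under uniform attention and integer targets, $E_p\ge c_p$. In particular, if attention is uniform and $d_u\le d\le k$ for all $u$, every producer can be given exposure at least*
$$\left\lfloor\frac{m(k-d+1)}{n}\right\rfloor .$$

*Proof.* Lemma 7.2 shows that cores can be completed in nearby menus. Lemma 7.3 uses this to meet all targets with mixtures of best lists of $M_{t^*}$. Lemma 7.4 rounds these mixtures, and (P3) gives strong envy-freeness. Finally, integers with $E_p>c_p-1$ satisfy $E_p\ge c_p$. ∎

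**Lemma 7.2.** *Let $t\le t'\le t+\mathbf 1$ and $r_t(P)=r_{t'}(P)=k$. Then every customer $u$ has a best list $R'$ of $M_{t'}$ with $e(R')\ge y_u(t)$.*

*Proof.* Let $R$ be the list that defines the core. Let $B_a$ and $Y_a$ be the level-$a$ parts of $R$ and of the core. We first verify the condition of (P2):
$$r_{t'}(T\cup Y_a)=r_{t'}(T)+|Y_a|,\qquad\text{where }T=T^{a-1}.\tag{5}$$
For $a=1$, we have $T=\emptyset$, and $Y_1$ is independent in $M_t$ and hence in $M_{t'}$.

Let $a\ge2$. The inequality "$\le$" in (5) always holds. By (1), it remains to show that, for every integer $s\ge0$,
$$Q_s:=s+|\{p\in T\cup Y_a:t'_p>s\}|\ \ge\ r_{t'}(T)+|Y_a| .$$
There are two cases.

1. *Every $p\in Y_a$ has $t_p>s$.* Then $Q_s=s+|\{p\in T:t'_p>s\}|+|Y_a|$, and (1) gives the claim.
2. *Some $p\in Y_a$ has $t_p\le s$.* The erased entry has the earliest deadline in $B_a$, so its deadline under $t$ is also at most $s$. Therefore
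$$Q_s\ \ge\ s+|\{p\in T\cup B_a:t_p>s\}|\ \ge\ r_t(T\cup B_a).$$
Since $R$ is a best list, $r_t(T\cup B_a)=r_t(T)+|B_a|=r_t(T)+1+|Y_a|$. By (2), this is at least $r_{t'}(T)+|Y_a|$.

This proves (5), so some best base of $M_{t'}$ contains the core.

It remains to preserve positions. In $R$, the set $Y_1$ occupies positions $1,\dots,r_t(T^1)$. For $a\ge2$, the set $Y_a$ occupies positions $r_t(T^{a-1})+2,\dots,r_t(T^a)$. By (2), in both cases these lie among $r_{t'}(T^{a-1})+1,\dots,r_{t'}(T^a)$. By (P1), we can order each level of the new base so that every entry of the core keeps its position. ∎

**Lemma 7.3.** *Under the assumptions of Theorem 7.1, $M_{t^*}$ has rank $k$. Moreover, there are vectors $x_u$ with $\sum_ux_u\ge c$, where each $x_u$ is a convex combination of exposure vectors of $u$'s best lists of $M_{t^*}$.*

*Proof.* The map $t\mapsto\hat t$ preserves adjacency. Indeed, if $t\le t'\le t+\mathbf 1$, then
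$$\sigma(t)-1=\sigma(t+\mathbf 1)\le\sigma(t')\le\sigma(t).$$
If $\sigma(t')=\sigma(t)$, then $\hat t\le\hat t'\le\hat t+\mathbf 1$. Otherwise, $\hat t'\le\hat t\le\hat t'+\mathbf 1$.

The vectors $\hat t^{\,i}$ are thus pairwise adjacent. They form a chain whose largest member is $t^*$. So $r_{t^*}(P)=k$, and $\hat t^{\,i}\le t^*\le\hat t^{\,i}+\mathbf 1$ for every $i$.

Lemma 7.2 gives best lists $R_u^i$ of $M_{t^*}$ with $e(R_u^i)\ge y_u(\hat t^{\,i})$. Put $x_u=\sum_i\lambda_ie(R_u^i)$. Then $\sum_ux_u\ge g(\tau)$, which settles every product $p$ with $g(\tau)(p)\ge c_p$.

Now suppose $g(\tau)(p)<c_p$. By (3), the coordinates of $g(\tau)$ sum to at least $\sum_uG_{d_u}\ge c(P)$. Hence some product $q$ has $g(\tau)(q)>c_q\ge0$. By (4), $\tau_p=k$ and $\tau_q=0$. Since all $\lambda_i$ are positive, $t^i_p=k$ and $t^i_q=0$ for every $i$.

Choose $i$ with $g(t^i)(q)>0$. By (3), $\sigma(t^i)=\hat t^{\,i}_q\ge1$, and so $t^*_p\ge\hat t^{\,i}_p\ge k+1$.

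Any base of $M_{t^*}$ can be assigned the turns $1,\dots,k$, by moving its elements earlier. If the base omitted $p$, we could add $p$ in turn $k+1$, contradicting $r_{t^*}(P)=k$. So $p$ belongs to every base, and $\sum_ux_u(p)\ge m\gamma_k\ge c_p$. ∎

**Lemma 7.4.** *Let $M$ be a menu of rank $k$. For each $u$, let $x_u$ be a convex combination of exposure vectors of her best lists. Then one can choose a best list for each customer so that $E_p>\sum_ux_u(p)-\gamma_1$ for every $p$.*

*Proof.* With $\gamma_{k+1}=0$, define
$$f(S)=\gamma_1+\dots+\gamma_{r(S)}=\sum_{j=1}^k(\gamma_j-\gamma_{j+1})\min(r(S),j).$$
This is a nonnegative combination of truncated rank functions, so it is monotone and submodular. Let
$$F_u=\{x\in\mathbb R^P:\ x(S)\le f(S)\text{ for all }S,\ \ x(T_u^a)=f(T_u^a)\text{ for all }a\}.$$
The exposure vector of each best list of $u$ lies in $F_u$, and hence so does $x_u$. Every $x\in F_u$ satisfies
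$$0\le f(P)-f(P\setminus\{p\})\le x(p)\le f(\{p\})\le\gamma_1 .$$
The tuples in $\prod_uF_u$ with the given sum $\sum_ux_u$ therefore form a nonempty polytope. Replace $(x_u)_u$ by an extreme point of it.

*Blocks.* Call $S$ *tight* for $u$ if $x_u(S)=f(S)$. By submodularity, tight sets are closed under union and intersection. Extend the sets $T_u^a$ to a maximal chain of tight sets $\emptyset=S_0\subset\dots\subset S_h=P$. Call the differences $S_i\setminus S_{i-1}$ the *blocks* of $u$. Every tight set $S$ is a union of blocks, since otherwise some set $S_{i-1}\cup(S\cap S_i)$ would lengthen the chain.

*The blocks form a forest.* Form a bipartite graph whose nodes are the products and the pairs (customer, one of her blocks). Join each block to its elements. Suppose it has a cycle $p_1,C_1,p_2,\dots,p_b,C_b,p_{b+1}=p_1$. For each $i$, change the vector of the owner of $C_i$ by $+\eta$ at $p_i$ and by $-\eta$ at $p_{i+1}$.

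This change preserves $\sum_ux_u$ and the sum on every block, so tight sets stay tight. It is therefore feasible for all small $\eta$ of either sign. It is nonzero for $\eta\ne0$, because the blocks of one customer are disjoint. This contradicts extremality.

*Rounding.* Root each tree at a product, so that every block has a parent product. For each customer, scan her blocks in chain order, starting each block with its parent. By (P1), this gives a best list $R_u$. If $p$ is the parent of her block $S_i\setminus S_{i-1}$, then
$$e(R_u)(p)=f(S_{i-1}\cup\{p\})-f(S_{i-1})\ \ge\ x_u(S_{i-1}\cup\{p\})-x_u(S_{i-1})=x_u(p).$$
So $p$ can lose exposure only in the one block, if any, that is its own parent. That block also contains another product, so $\{p\}$ is not tight for its owner $u$. The loss is at most $x_u(p)<f(\{p\})\le\gamma_1$. ∎

Under uniform attention, the bounds of Theorem 7.1 and Proposition 4.1 often give the same integer. For example, both give $k-d+1$ whenever $m=n>(k-d+2)(d-1)$.

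We next record three consequences. The first removes the restriction to graded scores.

**Corollary 7.5.** *Let the scores be arbitrary numbers in $[0,1]$, and let $d\ge1$ be an integer. Suppose $0\le c_p\le m\gamma_k$ and $c(P)\le mG_d$. Then some recommendation is strongly envy-free with tolerance $1/d$ and has $E_p>c_p-\gamma_1$ for all $p$.*

*Proof.* Apply Theorem 7.1 to the grades $\min(\lfloor dV_u(p)\rfloor,d-1)$. Grading preserves weak order, and scores with the same grade differ by at most $1/d$. ∎

The second shows that slots not needed for the targets can go to the customers' favourite products.

**Corollary 7.6.** *Let $0\le h<k$. Suppose $0\le c_p\le m\gamma_k$ and $c(P)\le\sum_uG_{d_u+h}$. Then the conclusion of Theorem 7.1 holds with every list beginning with $h$ highest-scored products of its owner.*

*Proof.* Apply the theorem with length $k-h$ and weights $\gamma_{h+1},\dots,\gamma_k$. Take the union of the resulting menu with the shelf $(P,h)$. Its rank function is $r'(S)=\min(|S|,r(S)+h)$, so it has rank $k$.

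By (P4), each old list extends to a best base of the union. Within each level, put the old entries first, in their old order. Since $r'\le r+h$, an entry in position $j$ moves to a position at most $j+h$, and so still receives attention at least $\gamma_{j+h}$. Since $r'(T^a)\ge\min(|T^a|,h)$ for every $a$, the first $h$ entries have the $h$ highest scores. ∎

The third concerns classical allocation problems. Its second part applies to course or reviewer assignment with graded bids and no conflicts of interest.

**Corollary 7.7.** *Suppose that $m$ agents have additive valuations on $n$ goods, each agent using at most $d$ distinct item values. No agent may hold two copies of a good.*

1. *Fewer than $dm$ extra copies suffice for an envy-free allocation of all the goods. In some instances, $(d-1)(m-1)$ are necessary.*
2. *Let $1\le k<n$, and let good $p$ have an integer capacity $0\le b_p\le m$. If $\sum_pb_p\ge m(k+d-1)$, there is a strongly envy-free assignment of $k$ goods to each agent within the capacities.*

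*Proof.* For part 1, take $k=\lceil n/m\rceil+d-1$. If $k\ge n$, give every good to everybody. Otherwise, apply Theorem 7.1 with uniform attention and all targets equal to 1. In both cases, at most $mk-n<dm$ extra copies are used. In the instance of Proposition 4.1(2), every special good must go to every agent, which gives the lower bound.

For part 2, apply the theorem with uniform attention, scores $-V_u$, length $n-k$ and targets $m-b_p$. The targets sum to at most $m(n-k-d+1)$, as required. Give each agent the complement of her list, sorted by $V_u$. This respects the capacities. Among all the long lists, hers has the most goods outside $T_u^a$, and therefore the fewest inside. Her complement thus has the most goods in $T_u^a$, for every $a$. ∎

## 8 Speeding Up MenuRec Through Price Refinement

We now replace the fixed point by polynomial-time computations, at some cost in exposure. Throughout this section, attention is uniform and $d_u\le d$ for all $u$. After an order-preserving relabelling, all scores lie in $\{0,\dots,d-1\}$.

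**Theorem 8.1.** *A strongly envy-free recommendation with $E_p\ge\ell$ for all $p$ can be computed in polynomial time in each of the following cases:*

1. *$\ell=\big\lfloor\frac mn\lfloor\frac k{d+1}\rfloor\big\rfloor$;*
2. *$\ell=\lfloor(1-\delta)mk/n\rfloor$, where $\delta\in(0,1)$ is rational and $k\ge4(2d)^N/\delta$ for $N=\lceil8d^2/\delta^2\rceil$.*

We say that a family of shelves *covers* a set $S$ if we have fixed a top selection from each shelf for each customer, such that every product of $S$ is selected by at least $\ell$ different customers.

*Proof.* It suffices to cover $P$ with shelves of total size at most $k$. Their union then has some rank $k'\le k$, and adding the shelf $(P,k-k')$ makes the rank exactly $k$. By (P4), each customer's selections extend to a best list, and (P3) applies. The scan in (P2) computes this list, with independence tested by bipartite matching.

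Case 1 is now Lemma 8.2 with $S=P$.

In case 2, Lemma 8.3 covers all products outside a set $S$ with $|S|\le2(d-1)n/(\delta N)$. It uses total size at most $(1-\delta/2)k+(2d-1)^N$. Since $\ell\le mk/n$, Lemma 8.2 covers $S$ with total size at most
$$(d+1)\Big(\frac{2(d-1)k}{\delta N}+1\Big)\ \le\ \frac{\delta k}4+d+1 .$$
Finally, $(2d-1)^N+d+1\le(2d)^N\le\delta k/4$, so the two sizes sum to at most $k$. ∎

### 8.1 Covering Products Greedily

**Algorithm 1: Greedy-Shelves$(S,\ell)$**

1. Set $K=\lceil\ell|S|/m\rceil$. Give each product of $S$ a *need* of $\ell$, and set $Y_u=\emptyset$ for all $u$.
2. For $i=1,\dots,d$:
   - Let $S_i$ be the set of products with positive need, and open the shelf $(S_i,K)$.
   - For each customer $u$ in turn, let $L$ be the set of her highest-scored products in $S_i\setminus Y_u$. While $|Y_u|<K$ and some $p\in L\setminus Y_u$ has positive need, add $p$ to $Y_u$ and reduce its need by one.
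3. Open the shelf $(S_{d+1},K)$, where $S_{d+1}$ is the set of products that still have positive need.

**Lemma 8.2.** *For an integer $0\le\ell\le m$, Algorithm 1 covers $S$ in polynomial time with shelves of total size $(d+1)\lceil\ell|S|/m\rceil$.*

*Proof.* Consider customer $u$ in stage $i$. Every product of $S_i$ scored above $L$ is already in $Y_u$. These products and her new picks number at most $K$, so they extend to a top selection of $(S_i,K)$. Each product in $S\setminus S_{d+1}$ is thus selected by $\ell$ different customers.

If every customer ends with $K$ picks, all needs are exhausted, because $mK\ge\ell|S|$. Otherwise, some customer $u$ ends with fewer than $K$. In every stage, each product of her set $L$ then either joins $Y_u$ or has its need exhausted. So the highest remaining level disappears from $S_i\setminus Y_u$ in each stage, and finally $S_{d+1}\subseteq Y_u$. Hence $|S_{d+1}|<K$, and all $m$ customers select the whole of the last shelf. ∎

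### 8.2 Covering Most Products by Refinement

We split the catalogue repeatedly by dual prices. Each split can only lower the best attainable total relevance, so some split lowers it very little. The parts produced by that split make good shelves.

**Lemma 8.3.** *In case 2 of Theorem 8.1, one can find in polynomial time shelves of total size at most $(1-\delta/2)k+(2d-1)^N$ that cover all but at most $2(d-1)n/(\delta N)$ products.*

*Proof.* Put $\rho=(1-\delta/2)k/n\in(0,1)$. For a partition $\mathcal C$ of $P$, let $W(\mathcal C)$ be the maximum of $\sum_{u,p}V_u(p)x_{up}$ subject to
$$\sum_ux_{up}=\rho m\ \ (p\in P),\qquad\sum_{p\in C}x_{up}=\rho|C|\ \ (u\in U,\ C\in\mathcal C),\qquad0\le x\le1 .$$
The point $x\equiv\rho$ is feasible, and $0\le W(\mathcal C)\le(d-1)mk$. Refining $\mathcal C$ only adds constraints.

*Step 1: few prices in each part.* For dual variables $\pi_p$ and $q_{uC}$, write $z_{up}=V_u(p)-\pi_p-q_{uC}$, where $p\in C$. By linear programming duality, $W(\mathcal C)$ is the minimum of
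$$\rho m\sum_p\pi_p+\rho\sum_{u,C}|C|\,q_{uC}+\sum_{u,p}\max(z_{up},0).\tag{6}$$
The primal is a capacitated transportation problem with integer costs. An integer minimizer of (6) can therefore be found in polynomial time [19].

With $\pi$ fixed, (6) is minimized by taking $q_{uC}$ to be the $\lceil\rho|C|\rceil$-th largest of the numbers $V_u(p)-\pi_p$, $p\in C$. Make this replacement. For fixed $C$, the numbers $q_{uC}$ now lie in an interval of length $d-1$, because all scores lie in $[0,d-1]$.

Next, with $q$ fixed, replace $\pi_p$ by the $\lceil\rho m\rceil$-th largest of the numbers $V_u(p)-q_{uC}$, $u\in U$. This again preserves optimality and integrality. On each part, $\pi$ now lies in an interval of length $2(d-1)$, and so takes at most $2d-1$ values.

*Step 2: a split that changes little.* Start from $\mathcal C_0=\{P\}$. Obtain $\mathcal C_{i+1}$ by splitting each part of $\mathcal C_i$ according to the values of these prices. Then $|\mathcal C_i|\le(2d-1)^i$, and some $i<N$ satisfies
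$$\Delta:=W(\mathcal C_i)-W(\mathcal C_{i+1})\le(d-1)mk/N .$$
Since $N\le\log_2k$, this takes polynomial time.

Let $z$ come from the dual solution for $\mathcal C_i$, and let $x$ be optimal for $\mathcal C_{i+1}$. As $x$ is also feasible for $\mathcal C_i$, subtracting its value from (6) gives $\Delta=\sum_{u,p}(\max(z_{up},0)-z_{up}x_{up})$. Since $z$ is integral,
$$\sum_{z_{up}>0}(1-x_{up})+\sum_{z_{up}<0}x_{up}\ \le\ \Delta.\tag{7}$$

*Step 3: passing to top selections.* Open the shelf $(C,\lceil\rho|C|\rceil)$ for each $C\in\mathcal C_{i+1}$. The total size is at most $\rho n+(2d-1)^N$, as required.

Fix $u$ and $C$, write $x_u=(x_{up})_p$, and put $s=\lceil\rho|C|\rceil\ge x_u(C)$. On $C$, the number $z_{up}$ equals $V_u(p)$ minus a constant. Let $H$, $Z$ and $L$ be the subsets of $C$ on which it is positive, zero and negative. We construct a convex combination $x'_u$ of indicator vectors of top selections such that
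$$\sum_{p\in C}\max(x_{up}-x'_{up},0)\ \le\ \sum_{p\in H}(1-x_{up})+x_u(L).\tag{8}$$

- If $s\le|H|$, take any top selection $A$, so that $A\subseteq H$. The left side of (8) is $x_u(C\setminus A)\le\sum_{p\in A}(1-x_{up})$.
- If $s\ge|H|+|Z|$, take any top selection. It contains $H\cup Z$, so the left side is at most $x_u(L)$.
- Otherwise, we may take any vector in $[0,1]^C$ that is 1 on $H$, is 0 on $L$, and has total $s-|H|$ on $Z$. If $x_u(Z)\le s-|H|$, choose $x'_u\ge x_u$ on $Z$, and the left side is $x_u(L)$. If not, choose $x'_u\le x_u$ on $Z$. The left side is then $x_u(L)+x_u(Z)-s+|H|\le|H|-x_u(H)$.

By (7) and (8), the products lose at most $\Delta$ exposure in total when $x$ is replaced by $x'$. Let $S$ be the set of products with $\sum_ux'_{up}<\ell$. Each of them loses more than $\rho m-\ell\ge\delta mk/(2n)$. Hence $|S|\le2(d-1)n/(\delta N)$.

*Step 4: integrality.* For each customer and shelf $(C,s)$, a top selection is an integer vector in $[0,1]^C$ of sum $s$ that equals 1 above her $s$-th highest score in $C$ and 0 below it. Add the constraint that every product outside $S$ is selected at least $\ell$ times. This is a bipartite flow problem with integer bounds, and $x'$ is a fractional solution. An integer solution therefore exists and can be found in polynomial time. ∎

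## 9 Conclusion

Because a product can be shown to many customers, the usual obstacle to envy-freeness becomes a cost measured in list slots. With $d\le k$ relevance grades, the worst-case cost is $d-1$ slots per customer. Under uniform attention, all remaining exposure can be promised to the producers according to any integer targets of at most $m$ each.

Two questions remain open. The first is whether the bound of Theorem 7.1 can be attained in polynomial time. The threshold in Theorem 8.1(2) is far too large for practical list lengths. The second concerns arbitrary real scores. Corollary 7.5 bounds envy at each position, and we do not know whether a bounded number of spare slots can make the *total* envy an arbitrarily small fraction of one item's value.
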